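# A Concave Variational Framework for the Jacobian Spectrum of Arbitrarily Wired Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplication and addition theorems of Chen et al. (2020) give two spectral moments of a network's Jacobian. They concern a fixed number of wide, independent, rotation-invariant components, joined in series or in parallel. We replace both with one theorem on the whole spectrum. Only the weight matrices need to be independent and bi-orthogonally invariant, with each applied once. Their singular values are arbitrary, and so is everything between them, including shortcuts, gates, normalizations and activations that depend on the forward pass. For $L$ weight matrices of size at most $n$, an explicit concave program in $L$ scalar variables determines the log-determinant transform of the spectrum. On polynomial spectral scales the error is $O(L\log n)$, and no operator-norm bound is required. The resulting spectral law holds for $L=o(n/\log n)$ when the output dimension is of order $n$, and it can fail for $L$ proportional to $n$. Its variance has a closed form that contains both earlier formulas.

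## 1 Introduction

How a deep network transmits gradients is governed by the singular values of its input-output Jacobian $J$. It is therefore useful to compute their distribution from the parts of the network. Chen et al. (2020) [1] gave two rules for doing so. Write $\phi$ and $\varphi$ for the mean and variance of the spectrum of $JJ^T$, and $\phi_l,\varphi_l$ for those of $J_lJ_l^T$. For a product $J=J_L\cdots J_1$ with $J_l\in\mathbb R^{m_l\times m_{l-1}}$,

$$\phi=\prod_l\phi_l,\qquad \frac{\varphi}{\phi^2}=\sum_l\frac{m_L}{m_l}\frac{\varphi_l}{\phi_l^2}.\tag{1}$$

For a sum $J=\sum_lJ_l$ of square matrices,

$$\phi=\sum_l\phi_l,\qquad \varphi=\phi^2+\sum_l(\varphi_l-\phi_l^2).\tag{2}$$

The variance formulas are infinite-width statements, and they require independence and unitary invariance of the components.

This raises a question: *is there a single rule that gives the whole spectrum for any wiring, at finite width and large depth?*

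There are three obstacles. First, a network with overlapping shortcuts or several interacting streams need not decompose into series and parallel connections. Second, activation masks depend on the weights and on each other, and no random rotation separates the masks along a shortcut. Third, estimates based on operator norms can lose a factor exponential in the depth. Our results address all three.

**One rule for every wiring.** We collect all the weight-free parts of the Jacobian in one matrix $M$, which is unrestricted apart from being feed-forward. Theorem 4.1 expresses the spectrum through a concave program built from $M$ and the singular values of the weights. Theorem 4.3 extends this to the actual Jacobian of a nonlinear network.

**Finite width and growing depth.** The error has an absolute constant and is linear in the number of weight matrices. This dependence cannot be improved.

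**Closed-form moments.** Theorem 4.2 gives the mean and variance for every wiring. It contains (1) and (2), and it yields an obstruction to dynamical isometry for Gaussian weights.

Table 1 lists the notation. The main proofs are in Appendix A.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ | eigenvalues of a symmetric matrix |
| $e_k$ | $k$th elementary symmetric polynomial of a list, or of the eigenvalues of a matrix |
| $A_{S,T}$ | submatrix with rows $S$ and columns $T$ |
| $[x^k]p$ | coefficient of the monomial $x^k$ in $p$ |
| $h_n(x)$ | $-x\log(x/n)-(n-x)\log(1-x/n)$, for $0\le x\le n$ |
| $C,c$ | positive absolute constants, which may change between lines |

## 2 Related Work

### 2.1 Theorems on Jacobian Spectra

**Fixed architectures.** Pennington et al. (2017) [2] and Ling & Qiu (2018) [3] applied free probability to serial and residual networks. Yang (2020) [4] and Collins & Hayase (2021) [5] proved the required asymptotic freeness for Gaussian and orthogonal weights. We use an idea found in both of the latter works: the forward pass constrains each weight in only a few directions.

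For a fixed polynomial in free variables, the law can be computed by linearization and operator-valued subordination [6], and deterministic matrices can be retained in a free deterministic equivalent [7]. Sengupta et al. (2026) [8] use operator-valued methods for hyper-connections in the mean-field limit. Thus the existence of a limiting law for a fixed architecture is not new. Quantitative freeness estimates such as [9] depend on the polynomial and on operator norms. Our contribution is the scalar concave formula, together with an error bound that is uniform over wirings and spectra.

**Growing depth.** Hanin & Paouris (2020) [10] and Hanin & Jiang (2025) [11] treat plain products of matrices with i.i.d. entries, with no upper restriction on depth. Section 4.3 shows that a restriction is unavoidable for general wiring.

### 2.2 Techniques for Determinants

**Variational formulas.** The closest formulas we know concern matrix-valued semicircular operators, which are limits of Gaussian models. Mai & Speicher (2024) [12] express their Fuglede–Kadison determinant through a capacity, and Kargin (2026) [13] treats shifted operators. We allow arbitrary singular values and work at finite size.

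**Stable polynomials.** Our formula for the expected determinant extends the finite free convolutions for singular values [14], [15]. We analyze it with the closure properties in [16] and an inequality of Anari & Oveis Gharan [17] and Gurvits & Leake [18]. Our concavity statement is modeled on Vontobel's theorem for the Bethe permanent [19].

**Haar determinants.** Bourgade et al. (2008) [20] decompose a Haar determinant one column at a time. We use an adaptive version of that idea. The two components of the orthogonal group create a further difficulty, discussed by Rudelson & Vershynin (2014) [21].

## 3 Networks and Their Wiring

### 3.1 The Jacobian of a General Network

Consider a network with input $y_0\in\mathbb R^{m_0}$ and weights $W_l\in\mathbb R^{m_l\times n_l}$, $1\le l\le L$, listed in order of use:

$$y_l=W_l\,g_l(y_0,\dots,y_{l-1}),\qquad \text{output}=g_0(y_0,\dots,y_L)\in\mathbb R^{n_0}.\tag{3}$$

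The maps $g_i$ contain all other operations. They are measurable, and almost surely differentiable at the points where they are evaluated. Write $d=n_0$, and let $n\ge2$ bound all $m_l,n_l$ with $l\ge1$.

**Definition 3.1 (Wiring Matrix).** A wiring matrix is a real block matrix $M=(M_{ij})_{0\le i,j\le L}$ with $M_{ij}\in\mathbb R^{n_i\times m_j}$ and $M_{ij}=0$ whenever $1\le i\le j$. Its Jacobian is

$$J=M_{00}+\sum_{k\ge1}\ \sum_{1\le l_1<\dots<l_k\le L}M_{0l_k}W_{l_k}M_{l_kl_{k-1}}\cdots W_{l_1}M_{l_10}.\tag{4}$$

By the chain rule, the Jacobian of (3) is (4) with $M_{ij}=\partial g_i/\partial y_j$.

Throughout, $W_l=U_l\Sigma_lV_l$, where all $U_l,V_l$ are independent Haar orthogonal matrices and $\Sigma_l\ne0$ is deterministic. Let $\lambda_{l,1},\dots,\lambda_{l,r_l}$ be the nonzero squared singular values of $\Sigma_l$. Gaussian and other bi-orthogonally invariant weights are covered by conditioning on their singular values. We take $M$ to be deterministic until Section 4.3.

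### 3.2 The Potential

For scalars $a_i,b_i$, put $A=\bigoplus_{i=0}^La_iI_{m_i}$, $B=\bigoplus_{i=0}^Lb_iI_{n_i}$, and

$$Q(a,b)=\det(I+BMAM^T).$$

For $z>0$, let $Q_z$ be $Q$ with $a_0=z$ and $b_0=1$. Define

$$\Psi_z(f)=\inf_{a_l,b_l>0}\Big[\log Q_z(a,b)-\sum_{l=1}^Lf_l\log(a_lb_l)\Big],$$

$$H_l(x)=\inf_{y>0}\Big[\sum_i\log(1+y\lambda_{l,i})-x\log y\Big].$$

The first function depends only on the wiring. The second depends only on one weight matrix.

**Definition 3.2 (Potential).** On the polytope of those $f\in\prod_l[0,r_l]$ with $\Psi_z(f)>-\infty$, which contains $0$, set

$$\Phi_z(f)=\Psi_z(f)+\sum_{l=1}^L\big[H_l(f_l)-h_{m_l}(f_l)-h_{n_l}(f_l)\big],\qquad \Lambda(z)=\max_f\Phi_z(f).$$

We also need the forward and backward second moments. Put $\sigma_l^2=\|\Sigma_l\|_F^2/(m_ln_l)$ and $\alpha_0=\beta_0=1$. For $l\ge1$, define recursively

$$\alpha_l=\sigma_l^2\sum_j\|M_{lj}\|_F^2\,\alpha_j,\qquad \beta_l=\sigma_l^2\sum_i\beta_i\|M_{il}\|_F^2.$$

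Finally, set $\tau=\sum_j\|M_{0j}\|_F^2\alpha_j$ and $\phi=\tau/d$.

Distinct terms of (4) are orthogonal in expectation, by the symmetries $W_l\mapsto-W_l$. Also $\mathbb E\|XW_lY\|_F^2=\sigma_l^2\|X\|_F^2\|Y\|_F^2$ for fixed $X,Y$. Hence $\tau=\mathbb E\operatorname{Tr}JJ^T$.

## 4 Analysis of the Spectrum

### 4.1 Inspiration: Propagation of Volumes

The function

$$F(z)=\det(I+zJJ^T)=\sum_kz^ke_k(JJ^T)$$

determines the spectrum. Its $k$th coefficient measures how $J$ stretches $k$-dimensional volumes, and its expectation can be computed exactly. Put

$$c_l(k)=\frac{e_k(\lambda_{l,1},\dots,\lambda_{l,r_l})}{\binom{m_l}{k}\binom{n_l}{k}},\qquad 0\le k\le r_l.$$

**Proposition 4.1 (Expected Determinant).** For every wiring,

$$\mathbb EF(z)=\sum_{k_1,\dots,k_L}\Big(\prod_lc_l(k_l)\Big)[a^kb^k]Q_z.\tag{5}$$

All zeros of this polynomial are real and negative. In particular, $\mathbb Ee_k(JJ^T)\le\tau^k$. Moreover,

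$$\Lambda(z)\le\log\mathbb EF(z)\le\Lambda(z)+3L\log(n+1).\tag{6}$$

(Proof: Appendix A.2)

Thus $f_l$ represents the number of dimensions that pass through $W_l$. The main work is to show that a typical value of $\log F$ is close to $\log\mathbb EF$.

### 4.2 Main Theorems

**Theorem 4.1 (Spectrum).** For every wiring and every choice of singular values, the following hold.

(a) The function $\Phi_z$ is concave. There is a unique compactly supported probability measure $\mu$ on $[0,\infty)$ such that

$$\Lambda(z)=d\int\log(1+z\lambda)\,\mu(d\lambda)\qquad\text{for all }z>0.$$

(b) For every $z>0$ and $t\ge0$, with probability at least $1-3e^{-t}$,

$$\big|\log\det(I+zJJ^T)-\Lambda(z)\big|\le C\big[L\log\big(n(1+z\tau)\big)+t\big].\tag{7}$$

(Proof: Appendices A.3–A.5)

For the second moment, define

$$\widehat M_{ij}=\sqrt{\beta_i\alpha_j}\,M_{ij},\qquad q_l=\frac{\alpha_l\beta_l}{\sigma_l^2},\qquad \kappa_l=\frac{\sum_i\lambda_{l,i}^2}{(\sum_i\lambda_{l,i})^2}-\frac1{m_l}-\frac1{n_l}.$$

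The number $q_l$ is the part of $\tau$ contributed by the terms of (4) that contain $W_l$.

**Theorem 4.2 (Spectrum-Moments).** The measure $\mu$ has mean $\phi$ and variance

$$\operatorname{Var}\mu=\frac1d\Big[\operatorname{Tr}\big((\widehat M\widehat M^T)^2\big)+\sum_l\kappa_lq_l^2\Big]-\phi^2.\tag{8}$$

(Proof: Appendix A.6)

### 4.3 Discussion of Prerequisites

**Dependence on the forward pass.** In (3), the matrix $M$ depends on the weights. The next theorem shows that this costs at most $2L$ singular values.

**Theorem 4.3 (Nonlinear Networks).** Fix an input to (3), and let $J$ be the actual Jacobian. Compute $M,\Lambda,\mu,\tau$ along the forward pass. Conditionally on that pass, for every $z>0$ and $t\ge0$, with probability at least $1-4e^{-t}$,

$$\Big|\sum_{i>2L}\log\big(1+z\lambda_i(JJ^T)\big)-\Lambda(z)\Big|\le C\big[L\log\big(n(1+z\tau)\big)+t\big].$$

(Proof: Appendix A.7)

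**Corollary 4.4 (Spectral Law).** Consider any sequence of deterministic wirings, or of networks (3), with $\phi>0$ and

$$L\log(nd)/d\to0.$$

Let $T\ge1$ vary arbitrarily along the sequence. Apply the map $\lambda\mapsto(\lambda/\phi)^{1/T}$ to the empirical spectral distribution of $JJ^T$ and to $\mu$. The Lévy distance between the two resulting measures tends to zero in probability. (Proof: Appendix A.8)

The choice $T=1$ gives the ordinary spectrum. The choice $T=L$ gives the scale of Lyapunov exponents, which is informative when depth spreads the spectrum exponentially.

For deterministic $M$, let $K$ be the value of (4) with every matrix replaced by its operator norm. Both spectral measures are supported in $[0,K^2]$; for $\mu$, see Appendix A.3. If in addition $K^2/\phi$ stays bounded, the corollary therefore gives

$$\varphi=\operatorname{Var}\mu+o(\phi^2).\tag{9}$$

**The number of weights.** Take $L\le d$ scalar weights $W_l=\pm1$, and let

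$$J=I_d+\operatorname{diag}(W_1,\dots,W_L,0,\dots,0).$$

The eigenvalues of $JJ^T$ belong to $\{0,1,4\}$. The $N$-fold enlargement of Appendix A.3 leaves $\mu$ unchanged and replaces each sign by a Haar matrix, whose eigenvalues equidistribute on the circle as $N\to\infty$. By Corollary 4.4, $\mu$ is therefore a mixture of the arcsine law on $[0,4]$, with weight $L/d$, and an atom at $1$. With $s=\sqrt{1+4z}$, this gives

$$\Lambda(z)-\mathbb E\log F(z)=L\log\frac{(1+s)^2}{4s}.$$

The difference has order $L$ for fixed $z$. For $z\ge d\ge2$ it has order $L\log z$, which matches (7) up to a constant. The conclusion of Corollary 4.4 fails when $L/d$ has a positive limit. So for $n\le d^{O(1)}$, the range of that corollary is optimal up to one logarithmic factor.

### 4.4 Components Library

| Component | Contribution |
|---|---|
| Square orthogonal weight of size $m$ and gain $\gamma$ | $H(x)=h_m(x)+x\log\gamma^2$, $\ \kappa=-1/m$ |
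| Gaussian weight with both dimensions proportional to $d$ | $d\kappa\to0$ in probability |
| Activation, gate, normalization, pooling, shortcut, concatenation | its derivative enters $M$ |

The Gaussian entry follows from the first two Marchenko–Pastur moments. The components in the last row have no invariance or independence condition to check.

## 5 Serial and Parallel Networks

Put $v_l=\varphi_l/\phi_l^2$ for the matrix $W_l$, so that $\kappa_l=v_l/m_l-1/n_l$.

**Multiplication.** For $J=W_L\cdots W_1$, every $q_l$ equals $\tau$. Up to a permutation of rows, $\widehat M$ is a direct sum of multiples of $I_{m_0},\dots,I_{m_L}$, each with squared Frobenius norm $\tau$. Equation (8) becomes

$$\frac{\operatorname{Var}\mu}{\phi^2}=m_L\Big[\sum_{i=0}^L\frac1{m_i}+\sum_{l=1}^L\Big(\frac{v_l}{m_l}-\frac1{m_{l-1}}\Big)\Big]-1=\sum_l\frac{m_L}{m_l}v_l.$$

Together with (9), this is (1).

**Addition.** For a sum of $d\times d$ weights, $q_l=d\phi_l$. The split at the input and the merge at the output each contribute $\tau^2/d$ to the trace in (8). Thus $\operatorname{Var}\mu=\phi^2+\sum_l(\varphi_l-\phi_l^2)$, which is (2).

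**Branches with a common mask.** Let $J=W_1P+W_2P$, where $W_1,W_2$ are Haar orthogonal and $P$ is a fixed orthogonal projection of rank $pd$. The branches are independent and invariant under left rotations. Applying (2) to them would give variance $2p$.

Here $\alpha_l=p$, $\beta_l=1$ and $q_l=pd$, and the trace in (8) is $(4p+4p^2)d$. The correct limiting variance is therefore $4p-2p^2$. So (2) needs more than one-sided invariance, whereas (8) accounts for the alignment of the branches.

## 6 General Hybrid Networks

**Activations on the shortcut.** Consider blocks $x\mapsto\psi(x+W'\psi(Wx))$ of constant width $d$, with a coordinatewise activation $\psi$. The masks on the shortcut are dependent and commute with each other. Every block $M_{ij}$ is diagonal, so $\log Q$ is a sum of $d$ log-determinants of order $L+1$, one for each neuron. Corollary 4.4 applies for $L=o(d/\log d)$.

**Hyper-connections.** Suppose that $s$ streams of width $m$ are mixed by arbitrary fixed $s\times s$ matrices. Each of $k$ branches reads a fixed linear combination of the streams, applies $x\mapsto W'\psi(Wx)$, and writes fixed multiples of the result back.

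Then $M$ is a direct sum of the branch masks and one matrix $\mathsf M\otimes I_m$, where $\mathsf M$ has order $s+k$. The potential requires only the entries of the masks and a determinant of order $s+k$. For fixed $s$ and branch widths $O(m)$, the spectral law holds for $k=o(m/\log m)$, with Gaussian or orthogonal weights.

**An obstruction to dynamical isometry.** Suppose $\tau>0$, and let $p_0=\|M_{00}\|_F^2/\tau$. This is the share of the gradient's second moment that bypasses all weights.

**Proposition 6.1.** For every wiring,

$$\frac{\operatorname{Var}\mu}{\phi^2}\ge\frac d{m_0}(1-p_0)^2+d\sum_l\kappa_l\Big(\frac{q_l}{\tau}\Big)^2.$$

*Proof.* Let $X$ be block row $0$ of $\widehat M$, let $Y$ consist of the remaining rows, and let $Y_0$ be block column $0$ of $Y$. Then $\|X\|_F^2=\tau$ and $\|Y_0\|_F^2=(1-p_0)\tau$. Since $YY^T\succeq Y_0Y_0^T$,

$$\|\widehat M\widehat M^T\|_F^2\ge\|XX^T\|_F^2+\|Y_0Y_0^T\|_F^2\ge\frac{\tau^2}d+\frac{(1-p_0)^2\tau^2}{m_0}.$$

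Substitute this in (8). ∎

For a fixed number of Gaussian weights with dimensions proportional to $d=m_0$, the last sum in the proposition tends to zero. The normalized variance can then vanish only if $p_0\to1$. This extends the obstruction found in [2] for serial Gaussian networks to every architecture of the form (3).

## 7 Conclusion

One concave program describes the Jacobian spectrum for arbitrary feed-forward wiring and arbitrary singular values of the weights. It has a finite-size error bound of optimal order in the number of weights, and its first two moments contain the multiplication and addition theorems.

Two limitations remain. The results concern the distribution of singular values and do not locate the extreme ones. Also, each random weight is applied once. Shared weights, such as convolution kernels, may be conditioned on and included in $M$, but the theorem does not average over them.

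## Appendix A: Proofs

### A.1 A review of the tools

**(F1) Half-plane property [16].** A polynomial has the half-plane property if it is identically zero, or has no zeros when all its variables have positive real part. The property is preserved by:

- products;
- the inversion $p(x)\mapsto x\,p(1/x)$ in a variable of degree at most one;
- the operator $\partial_x+\partial_{x'}$;
- setting a variable to zero;
- polarization, which replaces $x^k$ by $e_k(x_1,\dots,x_D)/\binom Dk$ when the degree in $x$ is at most $D$ (the Grace–Walsh–Szegő theorem).

**(F2) Capacity inequality [17], [18].** Let $p,q$ have nonnegative coefficients and degree at most $D_i$ in $x_i$. Suppose both are real stable, meaning that they have no zeros when all variables have positive imaginary part. Put $\operatorname{Cap}_\gamma p=\inf_{x>0}p(x)/x^\gamma$. For all real $\gamma_i\in[0,D_i]$,

$$\sum_k\frac{([x^k]p)([x^k]q)}{\prod_i\binom{D_i}{k_i}}\ge\exp\Big(-\sum_ih_{D_i}(\gamma_i)\Big)\operatorname{Cap}_\gamma p\;\operatorname{Cap}_\gamma q.$$

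**(F3) Minors.** Distinct minors of $W_l$ are orthogonal in $L^2$, because changing the sign of a suitable row or column negates exactly one of them. By permutation invariance and Cauchy–Binet, each $k\times k$ minor has second moment $c_l(k)$. For a Haar matrix in $O(m)$, this moment is $1/\binom mk$.

**(F4) Rank perturbations.** If $\operatorname{rank}(X-Y)\le s$, then $\lambda_{i+s}(XX^T)\le\lambda_i(YY^T)$. Also, for $z>0$,

$$\prod_{i\le s}\big(1+z\lambda_i(XX^T)\big)\le\sum_{k\le s}z^ke_k(XX^T).$$

### A.2 Proof of Proposition 4.1

**The identity.** Let $*$ denote the blocks $1,\dots,L$, and let $W=\bigoplus_lW_l$. The matrix $M_{**}W$ is nilpotent, so $\det(I-M_{**}W)=1$ and

$$J=M_{00}+M_{0*}W(I-M_{**}W)^{-1}M_{*0}.$$

For row and column sets $S_0,T_0$ of equal size, the Schur complement formula gives

$$\det J_{S_0,T_0}=\det\begin{pmatrix}(M_{00})_{S_0,T_0}&-(M_{0*})_{S_0,\cdot}W\\ (M_{*0})_{\cdot,T_0}&I-M_{**}W\end{pmatrix}.$$

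Expand in the diagonal entries of $I$, and then apply Cauchy–Binet:

$$\det J_{S_0,T_0}=\sum_{(S_l,T_l)_{l\ge1}}\pm\det M_{S,T}\prod_{l\ge1}\det(W_l)_{T_l,S_l}.$$

Here $|S_l|=|T_l|$, and $S,T$ are the unions of these sets over blocks $0,\dots,L$. By (F3), all cross terms vanish in the expected square.

By Cauchy–Binet again, $F(z)=\sum z^{|S_0|}(\det J_{S_0,T_0})^2$ and

$$Q=\sum_{|S|=|T|}(\det M_{S,T})^2\prod_ib_i^{|S_i|}a_i^{|T_i|}.$$

This proves (5).

**The zeros.** Give every diagonal entry of $A$ and $B$ outside block $0$ its own variable. The resulting version of $Q$ is affine in each new variable. It has the half-plane property, because $B^{-1}+MAM^T$ has positive definite Hermitian part when all variables have positive real part.

For each $l$, introduce primed copies of its $m_l+n_l$ variables. The polynomial

$$\sum_kc_l(k)e_k(a')e_k(b')$$

is the polarization of $\prod_i(1+\lambda_{l,i}a'b')$, so it also has the half-plane property. Multiply $Q$ by all these polynomials. For each variable $x$ and its copy $x'$, apply

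$$p_{00}+p_{10}x+p_{01}x'+p_{11}xx'\ \longmapsto\ p_{00}+p_{11}.$$

This operation inverts $x'$, applies $\partial_x+\partial_{x'}$, and sets both variables to zero. It preserves the half-plane property by (F1).

By (5), the final polynomial is $\mathbb EF(a_0b_0)$, which has constant term $1$. Products of two numbers in the open right half-plane cover $\mathbb C\setminus(-\infty,0]$. Hence

$$\mathbb EF(z)=\prod_{i=1}^d(1+z\omega_i),\qquad\omega_i\ge0,\quad\sum_i\omega_i=\tau.\tag{10}$$

It follows that $\mathbb Ee_k(JJ^T)\le\tau^k$.

**The bounds.** With $a_0=z$ and $b_0=1$, take

$$p=\det(B+MAM^T),\qquad q=\prod_l\Big[b_l^{\,n_l-r_l}\prod_i(b_l+\lambda_{l,i}a_l)\Big].$$

Both have nonnegative coefficients and degrees at most $(m_l,n_l)$ in $(a_l,b_l)$. Both are real stable: $p$ is a nonzero determinant of a pencil with positive semidefinite coefficients, and $q$ is a product of linear forms with nonnegative coefficients.

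Since $p=Q_z(a,1/b)\prod_lb_l^{n_l}$, the left side of (F2) is (5). At the exponent $\gamma=(f_l,n_l-f_l)_l$, the two capacities are $e^{\Psi_z(f)}$ and $\prod_le^{H_l(f_l)}$. Thus $\mathbb EF(z)\ge e^{\Phi_z(f)}$ for every feasible $f$.

Conversely,

$$[a^kb^k]Q_z\le e^{\Psi_z(k)},\qquad e_{k_l}(\lambda_{l,\cdot})\le e^{H_l(k_l)},\qquad\binom mj\ge\frac{e^{h_m(j)}}{m+1}.$$

Each term of (5) is therefore at most $(n+1)^{2L}e^{\Lambda(z)}$. There are at most $(n+1)^L$ terms, which proves (6). ∎

### A.3 Proof of Theorem 4.1(a)

**Concavity.** Write $p=\det(G\Delta G^T)$ with $G=[M\ \ I]$ and $\Delta=A\oplus B$. The matrix

$$\Pi=\Delta^{1/2}G^T(G\Delta G^T)^{-1}G\Delta^{1/2}$$

is an orthogonal projection. Index the $2L+2$ scalar blocks of $\Delta$ by $u$. Let $D_u$ be their sizes and $e^{\xi_u}$ their values. For $g(\xi)=\log p$, differentiation gives

$$k_u:=\partial_ug=\operatorname{Tr}\Pi_{uu},\qquad\partial_u\partial_vg=\mathbf 1_{u=v}k_u-\|\Pi_{uv}\|_F^2.$$

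Since $\Pi^2=\Pi$, we have $\sum_v\|\Pi_{uv}\|_F^2=k_u$. The Hessian is therefore a graph Laplacian, and

$$x^T(\nabla^2g)x=\sum_{u<v}\|\Pi_{uv}\|_F^2(x_u-x_v)^2\le2\sum_uk_u\Big(1-\frac{k_u}{D_u}\Big)x_u^2.\tag{11}$$

The last step uses $(x_u-x_v)^2\le2x_u^2+2x_v^2$ and $\|\Pi_{uu}\|_F^2\ge k_u^2/D_u$.

Now fix $a_0=z$ and $b_0=1$. Inequality (11) still holds in the remaining $2L$ variables. Let $g^*$ be the Legendre transform in those variables. Since $g$ is the log-partition function of a finite exponential family, $g^*$ is finite and continuous on the Newton polytope of $p$, and is infinite outside it. Every relative interior point has the form $k=\nabla g(\xi)$.

At such a point, the second derivative of $g^*$ in a direction $w$ parallel to the polytope is

$$\sup_x\big[2w\cdot x-x^T(\nabla^2g)x\big]\ge\frac12\sum_u\frac{w_u^2}{k_u(1-k_u/D_u)}=-\frac12\sum_uh_{D_u}''(k_u)w_u^2.$$

Coordinates with $k_u\in\{0,D_u\}$ are constant on the polytope and are omitted. Thus $g^*+\frac12\sum_uh_{D_u}$ is convex. Since $\Psi_z(f)=-g^*((f_l,n_l-f_l)_l)$ and $h_m(m-x)=h_m(x)$, the function

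$$\Psi_z(f)-\tfrac12\sum_l\big[h_{m_l}(f_l)+h_{n_l}(f_l)\big]$$

is concave.

For $0<x<r_l$, the minimizer $y$ in $H_l(x)$ satisfies $\sum_is_i=x$, where $s_i=y\lambda_{l,i}/(1+y\lambda_{l,i})$. Consequently,

$$H_l''(x)=-\frac1{\sum_is_i(1-s_i)}\le-\frac1{x(1-x/r_l)}\le\min\{h_{m_l}''(x),h_{n_l}''(x)\}.$$

So $H_l-\frac12h_{m_l}-\frac12h_{n_l}$ is concave as well. Adding these functions shows that $\Phi_z$ is concave.

**The measure.** Define the *$N$-fold enlargement* by replacing every $M_{ij}$ and $\Sigma_l$ by its tensor product with $I_N$, and drawing new Haar matrices of the enlarged sizes. This replaces $Q$ by $Q^N$, $\Lambda$ by $N\Lambda$, and $\tau$ by $N\tau$. The norm bound $K$ of Section 4.3 is unchanged.

Let $\mu_N$ be the empirical distribution of the $Nd$ numbers $\omega_i$ in (10) for the enlargement. They lie in $[0,K^2]$, because $\mathbb E\det(xI-JJ^T)>0$ for $x>K^2$. By (6),

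$$d\int\log(1+z\lambda)\,\mu_N(d\lambda)\to\Lambda(z).$$

Every weak limit point therefore represents $\Lambda$. The expansion at $z=0$ determines all moments of a compactly supported representing measure. Hence $\mu$ exists and is unique, and $\mu_N\to\mu$ with all moments. ∎

### A.4 A lower bound for one Haar matrix

The determinant $\det(I+U)$ vanishes on a whole component of $O(m)$. To obtain negative moments, we average over one reflection.

Put $R_w=I-2ww^T$ for a unit vector $w$. A *lazy reflection* $R$ equals $I$ with probability $1/2$, and otherwise equals $R_w$ with $w$ uniform. Let $\mathcal P_m$ be the class of functions

$$P(U)=\det(X_0+X_1UX_2),\qquad U\in O(m),$$

where $X_0,X_1,X_2$ are real matrices of any compatible sizes. Set $\theta=1/32$.

**Lemma A.1.** Let $P\in\mathcal P_m$ be not identically zero, and put $\overline P(U)=\mathbb E_R[P(UR)^2]$. For Haar $U$,

$$\mathbb E\big(\overline P(U)/\mathbb EP^2\big)^{-\theta}\le(2m)^C.$$

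*Proof.* **Step 1: reductions.** Define

$$P^*(U)=\max\Big\{P(U)^2,\ \max_wP(UR_w)^2\Big\}.$$

By the rank-one determinant formula, $P(UR_w)=w^TSw$ on the unit sphere, for some symmetric $S$. We have

$$\mathbb E_w(w^TSw)^2=\frac{(\operatorname{Tr}S)^2+2\operatorname{Tr}S^2}{m(m+2)}\ge\frac{2\|S\|^2}{m(m+2)}.$$

Hence $\overline P\ge P^*/(m(m+2))$.

Let $K_m$ be the supremum of $\mathbb E(P^*/\mathbb EP^2)^{-\theta}$ over nonzero $P\in\mathcal P_m$. For $m=1$, $P^*$ is the maximum of $P^2$, so $K_1\le1$. It suffices to prove

$$K_m\le(1+C/m)K_{m-1}\qquad(m\ge2).\tag{12}$$

By perturbation and Fatou's lemma, we may assume that $X_0$ is invertible. Then $P$ is a constant multiple of $\det(I+UX_2X_0^{-1}X_1)$. Left and right rotations preserve Haar measure and the relation of differing by a reflection. By the singular value decomposition, we may therefore assume

$$P(U)=\det(I+UD),\qquad D=\operatorname{diag}(\sqrt{\delta_1},\dots,\sqrt{\delta_m}).$$

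**Step 2: choosing a column.** By (F3),

$$\mathbb EP^2=Z(\delta):=\sum_ke_k(\delta)\Big/\binom mk.$$

Let $\delta^{(j)}$ be the list with entry $j$ removed, and define $Z(\delta^{(j)})$ in dimension $m-1$. We have

$$\sum_je_k(\delta^{(j)})=(m-k)e_k(\delta),\qquad\sum_j\delta_je_k(\delta^{(j)})=(k+1)e_{k+1}(\delta).$$

These identities give $\sum_jZ(\delta^{(j)})\le mZ(\delta)$ and $\sum_j\delta_jZ(\delta^{(j)})\le mZ(\delta)$. After relabeling, we may thus assume

$$(1+\delta_1)Z(\delta^{(1)})\le2Z(\delta).\tag{13}$$

**Step 3: conditioning on that column.** Given the first column $u$ of $U$, write $U=O(1\oplus U')$. Here $O$ is a fixed orthogonal matrix with first column $u$, and $U'$ is Haar in $O(m-1)$. Then $P=\pm\det(O^T+(1\oplus U')D)$.

Let $\mathbf e$ be the first coordinate vector. Expand the last $m-1$ rows by multilinearity, and apply (F3) to $U'$:

$$\mathbb E[P^2\mid u]=\sum_{\substack{S,T\subset\{2,\dots,m\}\\|S|+|T|=m-1}}\frac{\prod_{i\in T}\delta_i}{\binom{m-1}{|T|}}\left[\det\begin{pmatrix}u^T+\sqrt{\delta_1}\,\mathbf e^T\\(O^T)_{S,\cdot}\\I_{T,\cdot}\end{pmatrix}\right]^2.\tag{14}$$

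The determinant in (14) equals

$$\pm\det(O^T)_{\{1\}\cup S,\,T^c}\ \pm\sqrt{\delta_1}\det(O^T)_{S,\,T^c\setminus\{1\}}.$$

Fix $T$. For each of these two minors, the sum of squares over $S$ is at most $1$, by Cauchy–Binet and orthonormality of the columns. So (14) is at most $2(1+\delta_1)Z(\delta^{(1)})$. By (13),

$$\rho(u):=\frac{\mathbb E[P^2\mid u]}{\mathbb EP^2}\in[0,4],\qquad\mathbb E\rho=1.$$

Moreover, $\rho$ is the restriction to the sphere of a polynomial of degree at most $4$. To see this, expand the determinant in (14) along the rows indexed by $S$. The complementary minors are affine in $u$ and do not depend on $S$. After squaring and summing over $S$, products of minors of $O^T$ become minors of $I-uu^T$, and these have degree at most $2$.

**Step 4: a negative moment of $\rho$.** On each great circle, $\rho$ is a trigonometric polynomial of degree at most $4$. Bernstein's inequality shows that it is $16$-Lipschitz in geodesic distance. Concentration on the sphere then gives

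$$\mathbb E(\rho-1)^2\le C/m,\qquad\mathbb P(\rho<1/2)\le Ce^{-cm}.\tag{15}$$

Choose $u_0$ with $\rho(u_0)\ge1$. Write $u=u_0\cos s+v\sin s$, where $v$ is a unit vector orthogonal to $u_0$. The angle $s\in[0,\pi]$ is independent of $v$ and has density at most $C\sqrt m$.

For fixed $v$, we have $\rho=|p(e^{is})|$ for a polynomial $p$ of degree at most $8$ with $|p(1)|\ge1$. If $\zeta_j$ are its roots, then

$$\rho\ge\prod_j\frac{|e^{is}-\zeta_j|}{1+|\zeta_j|}\ge\prod_j\Big|\sin\frac{s-\arg\zeta_j}2\Big|.$$

Since $8\cdot2\theta=1/2$, Hölder's inequality gives $\mathbb E\rho^{-2\theta}\le C\sqrt m$.

For $x\ge1/2$, we have $x^{-\theta}\le1-\theta(x-1)+C(x-1)^2$. The right side is also positive on $[0,1/2]$. Using (15), and Cauchy–Schwarz on the event $\rho<1/2$, we obtain

$$\mathbb E\rho^{-\theta}\le1+C/m+Cm^{1/4}e^{-cm}\le1+C/m.$$

**Step 5: induction.** For almost every $u$, the function $P_u(U')=P(O(1\oplus U'))$ is a nonzero member of $\mathcal P_{m-1}$. Each reflection in dimension $m-1$ extends to one in dimension $m$, so $P^*(U)\ge P_u^*(U')$. Therefore

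$$\mathbb E\big[(P^*/\mathbb EP^2)^{-\theta}\mid u\big]\le K_{m-1}\rho(u)^{-\theta}.$$

Step 4 now gives (12). ∎

### A.5 Proof of Theorem 4.1(b)

By Markov's inequality and (6),

$$\log F\le\Lambda+3L\log(n+1)+t$$

outside an event of probability at most $e^{-t}$.

For the lower bound, list the Haar matrices as $O_1,\dots,O_{2L}$. Let $J_R$ be the Jacobian obtained by replacing each $O_i$ by $O_iR_i$, with independent lazy reflections $R_i$. Put

$$\overline F=\mathbb E_R\det(I+zJ_RJ_R^T),\qquad G_i=\mathbb E[\overline F\mid O_1,\dots,O_i].$$

Then $G_0=\mathbb EF$, $G_{2L}=\overline F$, and every $G_i$ is at least $1$.

The terms of (4) that contain $W_l$ sum to a product $XW_lY$, where $X,Y$ do not involve $W_l$. Thus every minor of $J$, as a function of one Haar matrix, belongs to the class in Lemma A.1.

Since $F$ is a positive combination of squared minors, for fixed $O_1,\dots,O_{i-1}$ we can write

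$$G_i=\int\overline{P_\eta}(O_i)\,\nu(d\eta),\qquad G_{i-1}=\int\mathbb EP_\eta^2\,\nu(d\eta).$$

Here $\nu$ is a positive measure, and $\eta$ records the minor, the later Haar matrices and the other reflections. So $G_i/G_{i-1}$ is a convex mixture of the ratios in Lemma A.1. By convexity of $x^{-\theta}$,

$$\mathbb E\big[(G_i/G_{i-1})^{-\theta}\mid O_1,\dots,O_{i-1}\big]\le n^C.$$

Iteration gives $\mathbb E(\overline F/\mathbb EF)^{-\theta}\le n^{CL}$. By Markov's inequality and (6), outside an event of probability at most $e^{-t}$,

$$\log\overline F\ge\Lambda-C(L\log n+t).\tag{16}$$

It remains to remove the reflections. Inserting one reflection changes $J$ by a matrix of rank at most one, so $\operatorname{rank}(J_R-J)\le2L$. By (F4),

$$\overline F\le F\cdot\Gamma,\qquad\Gamma=\mathbb E_R\sum_{k\le2L}z^ke_k(J_RJ_R^T).$$

The matrices $J_R$ and $J$ have the same law. Proposition 4.1 therefore gives $\mathbb E\Gamma\le(1+z\tau)^{2L}$. Outside a third event of probability at most $e^{-t}$, we have $\log\Gamma\le2L\log(1+z\tau)+t$. Combining this with (16) proves (7). ∎

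### A.6 Proof of Theorem 4.2

Let $J_N$ be the Jacobian of the $N$-fold enlargement. Every $\mu_N$ has mean $\tau/d$, and its second moment is

$$\frac{N^2\tau^2-2\,\mathbb Ee_2(J_NJ_N^T)}{Nd}.\tag{17}$$

We expand (5) as $N\to\infty$, keeping $a_0,b_0$ as variables and taking $k_0=2$.

If $[a^kb^k]Q\ne0$, then $k_l\le k_0$ for every $l$. Indeed, the rows of $M$ in blocks $1,\dots,l$ are supported in column blocks $0,\dots,l-1$. A nonzero minor thus requires $k_1+\dots+k_l\le k_0+\dots+k_{l-1}$.

For $k\le2$, direct calculation gives

$$c_l^{(N)}(k)=k!\Big(\frac{\sigma_l^2}N\Big)^k\Big[1-\binom k2\frac{\kappa_l}N+O(N^{-2})\Big].$$

Put $Q^{(j)}=\operatorname{Tr}((BMAM^T)^j)$, which is homogeneous of degree $j$ in each of $a$ and $b$. As a formal series, $\log Q=Q^{(1)}-\frac12Q^{(2)}+\cdots$. With $s=\sum_{i\ge0}k_i$,

$$[a^kb^k]Q^N=[a^kb^k]\Big\{\big(N^s-\tfrac12N^{s-1}Q^{(2)}\big)e^{Q^{(1)}}\Big\}+O(N^{s-2}).$$

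Define

$$\langle p\rangle=\sum_{k:\,k_0=2,\ k_l\le2}\Big(\prod_{l\ge1}k_l!\,\sigma_l^{2k_l}\Big)[a^kb^k]p,$$

and let $\langle p\rangle_l$ be the same sum restricted to $k_l=2$. Then

$$\mathbb Ee_2(J_NJ_N^T)=N^2\langle e^{Q^{(1)}}\rangle-\frac N2\langle Q^{(2)}e^{Q^{(1)}}\rangle-N\sum_l\kappa_l\langle e^{Q^{(1)}}\rangle_l+O(1).\tag{18}$$

The factor $k_l!\,\sigma_l^{2k_l}$ counts matchings of the occurrences of $a_l$ with those of $b_l$, with weight $\sigma_l^2$ per pair. View each term $b_ia_j\|M_{ij}\|_F^2$ of $Q^{(1)}$ as a link from $j$ to $i$.

Links between weights increase the index, so a matching creates no cycles. It assembles the links into chains from an occurrence of $a_0$ to an occurrence of $b_0$. The total weight of one chain is $\tau$, and the total weight of the chains through $l$ is $q_l$. The exponential formula gives

$$\langle e^{Q^{(1)}}\rangle=\tau^2/2,\qquad\langle e^{Q^{(1)}}\rangle_l=q_l^2/2.$$

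A term of $Q^{(2)}$ has the form

$$b_ib_{i'}a_ja_{j'}\operatorname{Tr}(M_{ij}M_{i'j}^TM_{i'j'}M_{ij'}^T).$$

If it is nonzero, every nonzero index among $j,j'$ is smaller than every nonzero index among $i,i'$. Hence no chain can leave this term and return to it.

Its two $a$-variables must therefore be joined back to the input, with total weights $\alpha_j,\alpha_{j'}$. Its two $b$-variables must be joined to the output, with total weights $\beta_i,\beta_{i'}$. These chains visit each weight at most twice. They use both occurrences of $a_0$, so there are no other chains. Thus

$$\langle Q^{(2)}e^{Q^{(1)}}\rangle=Q^{(2)}(\alpha,\beta)=\operatorname{Tr}\big((\widehat M\widehat M^T)^2\big).$$

Substitute these values in (18) and (17), and let $N\to\infty$. This gives (8). ∎

### A.7 Proof of Theorem 4.3

We construct the Haar matrices in the order in which the forward pass uses them. Suppose that the next one acts on a vector $x$. Let $\hat x=x/\|x\|$, or a fixed unit vector if $x=0$.

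Draw a new Haar matrix $O^\circ$ and an independent uniform unit vector $\xi$. Set $O=RO^\circ$, where $R$ is the reflection exchanging $O^\circ\hat x$ and $\xi$, or the identity if they coincide.

Given the past, $O\hat x=\xi$ is uniform. Given also $\xi$, the law of $O$ is invariant under right multiplication by the stabilizer of $\hat x$. Hence $O$ is Haar and independent of the past, so the construction has the correct joint law.

Since $Ox=\|x\|\xi$, the forward pass depends only on the vectors $\xi$. It is therefore independent of all the matrices $O^\circ$.

Let $J^\circ$ be (4) with the same $M$ and with each $O$ replaced by $O^\circ$. Conditionally on the forward pass, Theorem 4.1 applies to $J^\circ$. Also $\operatorname{rank}(J-J^\circ)\le2L$. By (F4),

$$\frac{\det(I+zJ^\circ J^{\circ T})}{\sum_{k\le4L}z^ke_k(J^\circ J^{\circ T})}\le\prod_{i>2L}\big(1+z\lambda_i(JJ^T)\big)\le\det(I+zJ^\circ J^{\circ T}).$$

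By Proposition 4.1, the denominator has conditional expectation at most $(1+z\tau)^{4L}$. Markov's inequality and (7) finish the proof. ∎

### A.8 Proof of Corollary 4.4

First let $M$ be deterministic. Denote the transformed empirical measure by $\hat\nu$, and the transform of $\mu$ by $\nu$. By Jensen's inequality, $\nu$ and $\mathbb E\hat\nu$ have mean at most $1$.

For $s>0$, put

$$\chi_{T,s}(w)=T^{-1}\log\big(1+(sw)^T\big),\qquad\chi_{\infty,s}(w)=\max\{0,\log(sw)\}.$$

Apply (7) with $z=s^T/\phi$ and $t=\sqrt d$, and divide by $dT$. Since $z\tau=s^Td$, for each fixed $s$ we get

$$\int\chi_{T,s}\,d\hat\nu-\int\chi_{T,s}\,d\nu\to0\quad\text{in probability}.$$

By tightness, every subsequence has a further subsequence along which $T\to T_\infty\in[1,\infty]$, $\nu$ converges weakly, and the random measure $\hat\nu$ converges in law. The functions $\chi_{T,s}$ converge locally uniformly and lie between $0$ and $\log(1+sw)$. The first-moment bounds therefore allow passage to the limit in both integrals.

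Almost surely, the two limiting measures have the same integral of $\chi_{T_\infty,s}$ for all rational $s>0$, and hence for all $s>0$. These integrals determine a probability measure on $[0,\infty)$. Indeed, differentiation in $s$ recovers the Stieltjes transform of the law of $w^{T_\infty}$ when $T_\infty<\infty$, and the tail function when $T_\infty=\infty$. The two limits coincide, which proves the claim for deterministic $M$.

Since the sequence of wirings was arbitrary, the convergence is uniform in $M$. It therefore holds for the matrix $J^\circ$ of Appendix A.7, after conditioning on the forward pass. By (F4), the empirical distribution functions for $J$ and $J^\circ$ differ by at most $2L/d$, which tends to zero. ∎
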